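# Polynomial-Time Learning of Filtering-Ranking Parsers with One-Sided Filters

Claude

*Autonomous unpublished manuscript*

**Abstract.** A filtering-ranking parser uses two linear classifiers to propose phrase boundaries, and a linear score to select the best nested structure on those boundaries. An annotated sentence does not say which of the three functions rejected a missing phrase. The known convergence theorem avoids this ambiguity by assuming that every layer is separable on its own. We prove that, when scores depend on the two boundaries of a phrase, these parsers are PAC learnable in polynomial time with no such hypothesis and no margin. The filters may accept any number of false boundaries, and the feature vectors may follow an arbitrary unknown distribution. We require only that boundaries combine freely up to polynomial factors, as they do in unigram models and in hidden Markov models with transitions bounded below. One-word sentences of this kind already encode the intersection of two halfspaces, for which the best known learning time is $2^{O(\sqrt d)}$. The algorithm avoids that cost by using two properties of parsing: nested phrases share boundaries, and overlapping phrases compete. For unrestricted sentence distributions, the problem is cryptographically hard.

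**Keywords:** Partial Parsing, Perceptrons, Filtering and Ranking, One-Sided Error, PAC Learning, Intersections of Halfspaces

## 1. Introduction

Parsers commonly prune before they search. A first layer marks the positions where phrases may start or end. A second layer scores the remaining candidates, and dynamic programming selects the best coherent subset. Examples are the filtering-ranking architecture of Carreras, Màrquez and Castro (2005) and the chart constraints of Roark and Hollingshead (2008). Structured prediction cascades follow the same principle (Weiss, Sapp, & Taskar, 2012).

A filter in such a system must keep the correct boundaries, but it may also keep wrong ones, provided that the ranker discards them. Carreras et al. observed this behavior when training the layers together with their FR-Perceptron. Their convergence proof, which builds on Collins (2002), does not cover it: the proof assumes that the filters can identify the correct boundaries exactly. They asked for a guarantee that allows one-sided errors.

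The obstacle is credit assignment. Even without competition, a phrase is produced only if three linear inequalities hold, and its absence does not reveal which one failed. Learning the intersection of just two halfspaces in polynomial time is a long-standing open problem. In dimension $d$, the best bounds are $2^{O(\sqrt d)}$ for two halfspaces (Lu, 2026) and $2^{\sqrt d\,\mathrm{polylog}\,d}$ for any fixed number (Alman, Patel, & Servedio, 2026). An inverse-polynomial margin gives quasi-polynomial time (Klivans & Servedio, 2008). A larger feature space does not help, since it would need dimension $2^{\Omega(d)}$ (Bun & Juvekar, 2026). Other positive results restrict the geometry of the feature vectors, for instance to factorizable or log-concave distributions (Diakonikolas, Ma, Ren, & Tzamos, 2025; Diakonikolas, Kane, & Ma, 2026).

In this paper we show that the hierarchical parsing problem can nevertheless be solved in polynomial time (Theorem 1). We assume that some filtering-ranking parser produces the annotations, and we ask nothing of its layers separately. The distribution of the feature vector at a boundary is arbitrary. Our only statistical hypothesis concerns how boundaries are combined into sentences.

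The method has three stages. First, when two overlapping candidates both have boundaries used by correct phrases, they must have passed the filters, so the outcome is a pure comparison of scores. Such comparisons let us construct regions in which the true score is positive at every point. Second, inside such a region, an unobstructed phrase can be missing only because of a filter. If another correct phrase uses one of its boundaries, we know which filter is responsible. Third, once the viable candidates are known, the ranker is learned by linear programming.

Section 2 defines the model and the hypothesis on sentences. Section 3 gives the algorithm and its analysis. Section 4 shows what happens without that hypothesis, or without nesting. Section 5 lists the questions that remain open.

## 2. Phrase Recognition with Hidden Filters

### 2.1. Formalization

We describe a sentence of $l\le n$ words by its boundaries $x=[x_0,\ldots,x_l]$, as is usual in span-based parsing (Stern, Andreas, & Klein, 2017). Each $x_i$ belongs to a finite set $\mathcal U$, which may be exponentially large.

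A *phrase* is a pair of positions $(s,e)$ with $s<e$. Two phrases *overlap* if, in one of their two orders, $s_1<s_2<e_1<e_2$. A *solution* is a set of phrases with no overlaps, so embedding is allowed. There is one phrase type. This is the solution space that Carreras et al. use for clause identification.

The learner knows two efficiently computable representation functions,
$$\phi_{\rm w}:\mathcal U\to\mathbb Z^d,\qquad \phi_{\rm p}:\mathcal U\times\mathcal U\to\mathbb Z^d .$$
The second may contain arbitrary interactions between its two arguments.

### 2.2. The Model

The target is given by unknown vectors $\mathbf w_{\rm S},\mathbf w_{\rm E},\mathbf w\in\mathbb Z^d$. All weights and features have absolute value at most $2^B$, so the margins may be exponentially small in $B$. The filters and the score are
$$h_{\rm S}(u)=\mathbf 1[\mathbf w_{\rm S}\cdot\phi_{\rm w}(u)>0],\qquad h_{\rm E}(v)=\mathbf 1[\mathbf w_{\rm E}\cdot\phi_{\rm w}(v)>0],\qquad b(u,v)=\mathbf w\cdot\phi_{\rm p}(u,v).$$
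The phrase $(s,e)$ is a *candidate* if $h_{\rm S}(x_s)=h_{\rm E}(x_e)=1$.

To break ties, list the $N=\binom{n+1}{2}$ phrases lexicographically and give the $j$th a penalty $\tau=2^{j-N-1}$. The target recognizer returns the solution made of candidates that attains
$$\mathrm R(x)=\arg\max_y\sum_{(s,e)\in y}\big(b(x_s,x_e)-\tau(s,e)\big).\tag{1}$$
Scores are integers, and different solutions have different total penalties in $[0,1)$. The maximizer is therefore unique. We call its phrases *gold*.

A pair of boundaries is *live* if it belongs to
$$G=\{(u,v):h_{\rm S}(u)=h_{\rm E}(v)=1,\ b(u,v)>0\}.$$
A phrase is live if its pair of boundaries is live. Every gold phrase is live, and every live phrase contributes positively to (1). On $G$ we have $1\le b\le W$, where $W=d\,4^B$.

The learner receives independent examples $(x,\mathrm R(x))$, with $x$ drawn from an unknown distribution $P$. The *error* of a recognizer is the probability that its output differs from $\mathrm R(x)$ in any phrase.

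### 2.3. Sentence Distributions

Four positions of a sentence determine six phrases.

DEFINITION 1. *Four positions form a* clear quadruple *if every gold phrase that overlaps one of their six phrases is itself one of the six.*

For example, the four boundaries of a three-word sentence form a clear quadruple. So do those of a three-word gold phrase inside a longer sentence.

DEFINITION 2. *For $\kappa\ge1$, the distribution $P$ is* $\kappa$-free *for the target if there is a distribution $\mathcal D$ on $\mathcal U$ such that:*

1. *For every $A\subseteq\mathcal U^4$, a sentence has a clear quadruple whose boundaries, in order, lie in $A$ with probability at least $\mathcal D^4(A)/\kappa$.*
2. *For every $A\subseteq\mathcal U^2$, a sentence has positions $s<e$ with $(x_s,x_e)\in A$ with probability at most $\kappa\,\mathcal D^2(A)$.*

The distribution $\mathcal D$ is unrestricted and unknown to the learner. We write $Q=\mathcal D^2$. There are two basic families of examples.

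- Suppose that three-word sentences have probability at least $\alpha$. Suppose also that, given the length and all preceding boundaries, the law of each boundary lies between $\alpha\mathcal D$ and $\mathcal D/\alpha$. Then $P$ is $\kappa$-free for every target, with $\kappa=\max(\alpha^{-5},N\alpha^{-2})$. This covers unigram models. It also covers hidden Markov models with arbitrary emissions and with initial and transition probabilities at least $\alpha$: take $\mathcal D$ to be the average emission law.
- Suppose that all sentences have length $n\ge3$, with independent boundaries drawn from $\mathcal D$. If a boundary passes some filter with probability at most $\min(1/2,\lambda/n)$, then $\kappa=\max(4^\lambda,N)$ works. Indeed, the first four positions are clear whenever the others fail both filters. Thus short sentences are unnecessary when the filters keep $O(\log n)$ boundaries on average.

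## 3. Learning from the Final Structure

The main task is to approximate $G$. We begin with the information contained in a clear quadruple. Renumber its positions $0,1,2,3$. We call $01,12,23,03$ its *sides*, and $02,13$ its *diagonals*. Among these six phrases, only the diagonals overlap.

LEMMA 1. *In a clear quadruple:*

1. *A side is gold if and only if it is live.*
2. *If a diagonal is live, then one of the diagonals is gold.*
3. *If $03$, $12$ and one diagonal are gold, then $02$ is gold if and only if $b(x_0,x_2)\ge b(x_1,x_3)$.*

*Proof.* A side overlaps no gold phrase. If it were live and not gold, adding it would improve (1). The same argument applies to a live diagonal when neither diagonal is gold. This proves the first two claims.

In the third, $x_0,x_1$ pass the start filter and $x_2,x_3$ pass the end filter. Both diagonals are therefore candidates, and exchanging one for the other gives a solution. The gold diagonal must have the larger value of $b-\tau$. The claim follows because scores are integers and $0<\tau(13)-\tau(02)<1$. □

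### 3.1. The Learning Algorithm

To *draw a quadruple*, draw a sentence and a uniformly random four-element subset of $\{0,\ldots,n\}$. Repeat until the subset is a clear quadruple of the sentence. An attempt succeeds with probability at least $1/(\kappa(n+1)^4)$.

Let $\mu$ be the law of the resulting boundaries $(x_0,x_1,x_2,x_3)$, and let $\pi$ be the law of $(x_0,x_3)$. With $K=\kappa^2(n+1)^4$, Definition 2 gives
$$\mu\ge\mathcal D^4/K,\qquad Q/K\le\pi\le KQ.\tag{2}$$
By Lemma 1, whenever we draw a pair from $\pi$, we also learn whether it is live.

Two live pairs $(u,v)$ and $(u',v')$ are *linked* if $(u,v')$ and $(u',v)$ are also live. A set $C\subseteq\mathcal U^2$ is *safe* if $b>0$ everywhere on $C$. A safe set may contain pairs that fail the filters.

The algorithm trains four classifiers on fresh quadruples, as specified in Table I. The last two depend on a set $C$. In each case, it uses linear programming to find an affine threshold function consistent with the examples.

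*Table I. Four supervised problems extracted from clear quadruples.*

| Classifier | Quadruples used | Input | Label |
|---|---|---|---|
| sign $g$ | $01$ and $23$ are gold | $\phi_{\rm p}(x_0,x_3)$ | $03$ is gold |
| order $o$ | $03$, $12$ and a diagonal are gold | $\phi_{\rm p}(x_0,x_2)-\phi_{\rm p}(x_1,x_3)$ | $02$ is gold |
| start $\hat h_{\rm S}$ | $23$ is gold and $(x_0,x_3)\in C$ | $\phi_{\rm w}(x_0)$ | $03$ is gold |
| end $\hat h_{\rm E}$ | $01$ is gold and $(x_0,x_3)\in C$ | $\phi_{\rm w}(x_3)$ | $03$ is gold |

We write $o(p,p')$ for the prediction on $\phi_{\rm p}(p)-\phi_{\rm p}(p')$.

The sets $C$ will be ellipsoids. Put $\psi(p)=(\phi_{\rm p}(p),1)$ and define
$$\mathrm{Ell}(p_1,\ldots,p_m)=\Big\{p:\ \psi(p)=\sum_i\lambda_i\psi(p_i)\text{ for some }\lambda\text{ with }\|\lambda\|_2\le1\Big\}.$$
Membership is decided exactly by computing the minimum-norm solution of a linear system.

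Given an accuracy $\beta\in(0,1)$, set
$$m=8(d+1),\qquad J=\lceil2m\ln W\rceil+1,\qquad t=\frac{(\beta/J)^9}{12K^3},\qquad M=\lceil 8m/t\rceil,$$
$$\gamma=\frac1{2K}\Big(\frac t{2K}\Big)^4,\qquad \zeta=\frac{\beta\gamma}{12K^3},\qquad \eta=\min\Big(\frac t{48MK^2},\frac{\gamma\zeta}{4K}\Big).$$
All these numbers and their reciprocals are polynomially bounded in $d,B,n,\kappa,1/\beta$. The parameter $\eta$ is the accuracy required of the four classifiers.

The algorithm grows an approximation $H$ of $G$, starting from the empty set. The procedure in Figure 1 proposes a set $Z$ to add. Each proposal is tested on fresh pairs before it is accepted. When $H$ stops growing, a ranker is trained on whole sentences, with $H$ supplying the candidates. These last steps are specified in Section 3.3.3.

> **procedure** Trial($H$)
>
> 1. Train $g$ and $o$.
> 2. Draw $p^-$ and $p^+$ from $\pi$. Fail unless both are live.
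> 3. Draw $M$ pairs from $\pi$. Keep a pair $p$ if it is live, lies outside $H$, is linked to both $p^-$ and $p^+$ according to $g$, and satisfies $o(p,p^-)=o(p^+,p)=1$.
> 4. Fail if fewer than $m$ pairs were kept. Otherwise, let $C=\mathrm{Ell}(p_1,\ldots,p_m)$, using the first $m$ of them.
> 5. Train $\hat h_{\rm S}$ and $\hat h_{\rm E}$ with this $C$. Fail if either linear program is infeasible.
> 6. Draw $p_0=(u_0,v_0)$ from $\pi$ and return
> $$Z=\{(u,v)\in C:\ (u,v_0)\in C,\ (u_0,v)\in C,\ \hat h_{\rm S}(u)=\hat h_{\rm E}(v)=1\}.$$

*Figure 1. One attempt to find a new region of live pairs.*

### 3.2. Discussion of the Algorithm

Training $g$ on gold boundaries resembles the "goldSE" baseline of Carreras et al. By itself it is insufficient. The classifier $g$ has no guarantee on boundaries that are never gold. If we trusted it there, we could blame a filter for a rejection made by the ranker, and the filter's training set would cease to be separable.

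The ellipsoid provides a guarantee at every point. If the scores of its generators are positive and nearly equal, linearity forces the score to be positive throughout it. The idea that comparisons can certify signs comes from Kane, Lovett, Moran and Zhang (2017). Their learner chooses its comparisons, whereas ours observes only those that occur in the annotations. Predicting only inside an ellipsoid of previous examples is familiar from "knows what it knows" regression (Li, Littman, & Walsh, 2008).

Independence has also been used to resolve ambiguous labels in multiple-instance learning (Blum & Kalai, 1998) and in co-training (Blum & Mitchell, 1998). Here we use it to ensure that certain small configurations occur often enough. For this purpose, the polynomial slack of Definition 2 is harmless.

### 3.3. Correctness Proof

We first record the guarantees of the four classifiers. The probabilities include the randomness of their training.

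LEMMA 2. *Polynomially many quadruples suffice for each of the following events to have probability at most $\eta$, where $p=(u,v)$ and $p'=(u',v')$ are independent draws from $Q$. In the last two, $C$ is any fixed safe set.*

1. *$p,p'\in G$ and $g(u,v')\ne\mathbf 1[(u,v')\in G]$.*
2. *$p,p'$ are live and linked, and $o(p,p')\ne\mathbf 1[b(p)\ge b(p')]$.*
3. *$p'\in G$, $(u,v')\in C$ and $\hat h_{\rm S}(u)\ne h_{\rm S}(u)$.*
4. *$p'\in G$, $(u',v)\in C$ and $\hat h_{\rm E}(v)\ne h_{\rm E}(v)$.*

*Proof.* By Lemma 1, each problem in Table I is labeled by a halfspace. In the first row, both boundaries of $03$ pass their filters, so the label is $\mathbf 1[b(x_0,x_3)>0]$. The second row is Lemma 1(3). In the third, the end filter accepts $x_3$ and the score is positive, so the label is $h_{\rm S}(x_0)$. The fourth is symmetric. All four linear programs are therefore feasible.

Affine halfspaces have VC dimension $d+1$. Hence, with polynomially many draws, the expected $\mu$-probability that a fresh quadruple is both used and misclassified is at most $\eta/K$ (Blumer, Ehrenfeucht, Haussler, & Warmuth, 1989).

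Now apply $\mathcal D^4\le K\mu$. For the four events, take $(x_0,x_1,x_2,x_3)$ to be, respectively,
$$(u,v,u',v'),\qquad(u,u',v,v'),\qquad(u,v,u',v'),\qquad(u',v',u,v).$$
By Lemma 1, each event implies that the corresponding quadruple is used and misclassified. □

We need two elementary inequalities. First, if $X\in[0,1]$ and $\mathbb EX\ge2a$, then
$$\Pr[X\ge a]\ge a.\tag{3}$$
Second, for $A\subseteq\mathcal U^2$ and independent $u_1,\ldots,u_r,v_1,\ldots,v_r$ drawn from $\mathcal D$,
$$\Pr[(u_i,v_j)\in A\text{ for all }i,j]\ge Q(A)^{r^2}.\tag{4}$$
This is the counting argument of Kővári, Sós and Turán (1954). By two applications of Jensen's inequality, the left side is
$$\mathbb E_{u_1,\ldots,u_r}\Big(\mathbb E_v\prod_i\mathbf 1_A(u_i,v)\Big)^r\ \ge\ \Big(\mathbb E_v\big(\mathbb E_u\mathbf 1_A(u,v)\big)^r\Big)^r\ \ge\ Q(A)^{r^2}.$$

#### 3.3.1. *From Comparisons to Safe Sets*

LEMMA 3. *Let $C=\mathrm{Ell}(p_1,\ldots,p_m)$.*

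1. *If $b_0\le b(p_i)\le(1+1/m)b_0$ for all $i$, with $b_0>0$, then $C$ is safe.*
2. *If the $p_i$ are independent draws from any distribution $\rho$, then $\rho(C)\ge1/2$ with probability at least $1/2$.*

*Proof.* Let $p\in C$, with coefficients $\lambda$. The last coordinate of $\psi$ gives $\sum_i\lambda_i=1$. Therefore
$$b(p)=b_0+\sum_i\lambda_i\big(b(p_i)-b_0\big)\ge b_0-\sqrt m\,\frac{b_0}m>0.$$

For the second claim, draw one more pair and form the matrix with rows $\psi(p_1),\ldots,\psi(p_{m+1})$. Let $\Pi$ be the orthogonal projection onto its column space. Then
$$\psi(p_i)=\sum_j\Pi_{ij}\psi(p_j),\qquad \sum_{j\ne i}\Pi_{ij}^2=\Pi_{ii}(1-\Pi_{ii}).$$
If $\Pi_{ii}\le1/2$, row $i$ is a combination of the other rows, with coefficients of squared norm $\Pi_{ii}/(1-\Pi_{ii})\le1$. Since $\operatorname{tr}\Pi\le d+1$, at most $2(d+1)$ indices have $\Pi_{ii}>1/2$. By exchangeability,
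$$\mathbb E[1-\rho(C)]\le\frac{2(d+1)}{m+1}\le\frac14.$$
Markov's inequality finishes the proof. □

LEMMA 4. *Suppose that $Q(G\setminus H)\ge\beta$. With probability at least $t/8$, steps 1–4 produce a safe set $C$ such that*
$$Q\big((C\cap G)\setminus H\big)\ge\frac t{2K}.$$

*Proof.* Consider first an ideal trial, in which step 3 uses the true links and the true order of scores.

Partition $G\setminus H$ according to the interval $[(1+1/m)^j,(1+1/m)^{j+1})$ containing the score. There are at most $J$ nonempty parts, so some part $A$ has $Q(A)\ge\beta/J$.

Draw $p^-,p,p^+$ independently from $Q$. By (4) with $r=3$, with probability at least $(\beta/J)^9$, all nine combinations of their starts and ends lie in $A$. The three pairs then belong to $A$ and are mutually linked. This event is invariant under permutations of the pairs, so at least one sixth of its probability also satisfies
$$b(p^-)\le b(p)\le b(p^+).$$
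By (2), the combined event has probability at least $2t$ when the pairs are drawn from $\pi$.

Let $T$ be the set of pairs that the ideal step 3 would keep, given $p^-$ and $p^+$. We have shown that
$$\mathbb E\big[\mathbf 1[p^-,p^+\in A]\,\pi(T)\big]\ge2t.$$
By (3), with probability at least $t$, both $p^-$ and $p^+$ lie in $A$ and $\pi(T)\ge t$. Fix such an outcome. Then $T\subseteq A$.

The number of kept pairs is binomial with mean at least $8m$. By Chebyshev's inequality, it is at least $m$ with probability at least $1/2$. Given which draws are kept, the kept pairs are independent with law $\pi(\cdot\mid T)$. Lemma 3 shows that $C$ is safe, and that $\pi(C\cap T)\ge t/2$ with probability at least $1/2$. Using (2), the ideal trial satisfies the conclusion with probability at least $t/4$.

Run the real and ideal trials on the same draws. For each of the $M$ pairs, step 3 involves four predictions of $g$ and two of $o$. The trials can differ only if one of these predictions has an error of the kind listed in Lemma 2(1) or 2(2). By (2), each such error has probability at most $K^2\eta$. The trials therefore differ with probability at most $6MK^2\eta\le t/8$. □

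#### 3.3.2. *From Safe Sets to Live Pairs*

The learned start filter is reliable only on boundaries that form a pair in $C$ with a typical gold end. The analogous restriction holds for the end filter. The two extra membership tests in step 6 confine $Z$ to such boundaries.

LEMMA 5. *Suppose that $Q(G\setminus H)\ge\beta$. With probability at least $t\gamma/16$, Trial($H$) returns a set $Z$ such that*
$$Q(Z\setminus G)\le\zeta,\qquad Q\big((Z\cap G)\setminus H\big)\ge\gamma/2.\tag{5}$$

*Proof.* Condition on a set $C$ satisfying Lemma 4, and put $A'=(C\cap G)\setminus H$. Define $Z^*$ as in step 6, but with the true filters. Since $C$ is safe, $Z^*\subseteq G$.

Suppose that $(u,v)$, $(u,v_0)$, $(u_0,v)$ and $(u_0,v_0)$ all belong to $A'$. Then $p_0$ is live and $(u,v)\in Z^*\setminus H$. By (4) with $r=2$, and by (2),
$$\mathbb E_{p_0\sim\pi}\big[\mathbf 1[p_0\in G]\,Q(Z^*\setminus H)\big]\ge\frac{Q(A')^4}K\ge2\gamma.$$
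Hence, with probability at least $\gamma$, the pair $p_0$ is live and $Q(Z^*\setminus H)\ge\gamma$.

If $(u,v)\in Z\triangle Z^*$, then $(u,v_0)$ and $(u_0,v)$ lie in $C$, and one of the learned filters errs. Lemma 2(3–4) and (2) give
$$\mathbb E\big[\mathbf 1[p_0\in G]\,Q(Z\triangle Z^*)\big]\le2K\eta.$$
The probability that $p_0$ is live and $Q(Z\triangle Z^*)>\zeta$ is thus at most $2K\eta/\zeta\le\gamma/2$.

Since $\zeta\le\gamma/2$, condition (5) holds with conditional probability at least $\gamma/2$. Multiplying by $t/8$ proves the lemma. □

#### 3.3.3. *Assembling the Recognizer*

The algorithm cannot check that an ellipsoid is safe. It can, however, test the resulting set $Z$, because pairs drawn from $\pi$ come with their labels.

LEMMA 6. *In time polynomial in $d,B,n,\kappa,1/\beta,1/\delta$, counting each quadruple as one draw, we can find a set $H$ such that $Q(H\triangle G)\le2\beta$ with probability at least $1-\delta/4$. Membership in $H$ is decidable in polynomial time.*

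*Proof.* Start with $H=\emptyset$. After each trial that returns a set $Z$, use fresh pairs to estimate
$$\pi(Z\setminus G)\quad\text{and}\quad\pi\big((Z\cap G)\setminus H\big)$$
to additive accuracy $K\zeta$. Accept $Z$, and add it to $H$, if the first estimate is at most $2K\zeta$ and the second is at least $\gamma/(2K)-K\zeta$.

Let $L=\lfloor4K/\gamma\rfloor+1$. Stop after $L$ acceptances, or after
$$\Big\lceil\frac{16}{t\gamma}\ln\frac{8L}\delta\Big\rceil$$
consecutive trials without an acceptance. The total number of trials is polynomial. By Hoeffding's inequality, polynomial samples make all estimates accurate with probability at least $1-\delta/8$.

Suppose the estimates are accurate. By (2), every set satisfying (5) is accepted. Conversely, an accepted set has $\pi(Z\setminus G)\le3K\zeta$, and it increases $\pi(H\cap G)$ by at least
$$\frac\gamma{2K}-2K\zeta\ge\frac\gamma{4K}.$$
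There are therefore at most $4K/\gamma$ acceptances, and the algorithm stops by the second rule. Moreover,
$$Q(H\setminus G)\le K\cdot\frac{4K}\gamma\cdot3K\zeta=\beta.$$

For any current $H$ with $Q(G\setminus H)\ge\beta$, Lemma 5 shows that a full run of trials contains no set satisfying (5) with probability at most $\delta/(8L)$. A union bound over the at most $L$ successive sets $H$ gives $Q(G\setminus H)<\beta$ at termination, except with probability $\delta/8$.

Finally, $H$ is a union of polynomially many sets. Each is evaluated by three ellipsoid tests and two threshold tests. □

It remains to learn the ranker on sentences of all lengths.

THEOREM 1. *There is an algorithm with the following property. For every filtering-ranking recognizer (1), every distribution $P$ that is $\kappa$-free for it, and all $\varepsilon,\delta\in(0,1)$, it returns a recognizer of error at most $\varepsilon$ with probability at least $1-\delta$. It uses only independent examples $(x,\mathrm R(x))$ and the parameters $d,B,n,\kappa,\varepsilon,\delta$. Its sample size, its running time, and the evaluation time of its output are polynomial in*
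$$d,\quad B,\quad n,\quad \kappa,\quad 1/\varepsilon,\quad 1/\delta.$$

*Proof.* For a vector $\mathbf v$, let $F_{\mathbf v}(x,y)$ be the objective in (1) with $\mathbf v$ in place of $\mathbf w$. For $A\subseteq\mathcal U^2$, let $\mathrm R_{A,\mathbf v}$ maximize $F_{\mathbf v}$ over the solutions whose boundary pairs lie in $A$, resolving any remaining ties in a fixed way. The usual cubic dynamic program computes this recognizer. Note that $\mathrm R=\mathrm R_{G,\mathbf w}$.

Given $H$ and a fresh sample of $q$ sentences, we seek $\mathbf v\in[-2^B,2^B]^d$ such that
$$F_{\mathbf v}(x,y)-F_{\mathbf v}(x,z)\ge\frac{2^{-N}}N\,|y\triangle z|\tag{6}$$
for every example $(x,y)$ and every solution $z$ whose boundary pairs lie in $H$.

The quantity $|y\triangle z|$ is a constant plus a sum over the phrases of $z$. The same dynamic program therefore finds a violated inequality whenever one exists. Each inequality has encoding length polynomial in $d,B,n$. Given such a separation procedure, the ellipsoid method either detects infeasibility or finds a feasible vertex in polynomial time (Grötschel, Lovász, & Schrijver, 1988). The vertex has at most $\ell=\mathrm{poly}(d,B,n)$ bits, where $\ell$ does not depend on $q$ or $H$.

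Set
$$q=\Big\lceil\frac2\varepsilon\Big(\ell+1+\ln\frac4\delta\Big)\Big\rceil,\qquad \beta=\frac{\min(\varepsilon,\delta/q)}{8\kappa}.$$
Obtain $H$ from Lemma 6, solve (6), and return $\mathrm R_{H,\mathbf v}$.

Suppose that $Q(H\triangle G)\le2\beta$. By Definition 2(2), a sentence contains a pair from $H\triangle G$ with probability at most $\min(\varepsilon,\delta/q)/4$. Except with probability $\delta/4$, no training sentence contains such a pair. In that case $\mathbf w$ satisfies (6), because its objective values are distinct multiples of $2^{-N}$ and $|y\triangle z|\le N$. Furthermore, every feasible $\mathbf v$ makes $\mathrm R_{G,\mathbf v}$ correct on the whole sample.

There are at most $2^{\ell+1}$ vectors of at most $\ell$ bits. The probability that $\mathrm R_{G,\mathbf v}$ is correct on the sample but has error above $\varepsilon/2$, for any one of these vectors, is at most
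$$2^{\ell+1}e^{-\varepsilon q/2}\le\delta/4.$$
Replacing $G$ by $H$ adds at most $\varepsilon/4$ to the error.

Finally, cap the total number of attempts to draw quadruples at $4/\delta$ times a polynomial upper bound on its expectation. The cap is exceeded with probability at most $\delta/4$. The four failure probabilities sum to at most $\delta$. □

## 4. The Roles of Free Combination and Nesting

Some hypothesis on the sentences is necessary. Klivans and Sherstov (2009) showed that, for any fixed $c>0$, learning intersections of $D^c$ halfspaces in dimension $D$ in polynomial time would give a polynomial-time algorithm for the unique shortest vector problem with approximation factor $\tilde O(r^{1.5})$ in lattice dimension $r$.

PROPOSITION 1. *If the recognizers (1) are learnable in polynomial time under every sentence distribution, then so are intersections of polynomially many halfspaces.*

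*Proof.* Let the halfspaces be $f_0,\ldots,f_{k-1}$. Map an example $z$ to the sentence with boundaries $x_j=(j,z)$, for $0\le j\le k+2$.

The start filter accepts $x_k$, and for $j<k$ it accepts $x_j$ exactly when $f_j(z)=1$. This filter is linear if each position has its own block of features. The end filter accepts everything. Using indicator features for pairs of positions, give score $2$ to each phrase $(j,k+1)$ with $j<k$, score $2k-1$ to $(k,k+2)$, and score $-1$ to all others.

The first $k$ phrases are nested, and each overlaps $(k,k+2)$. If every $f_j(z)=1$, those $k$ phrases form the gold solution. Otherwise the gold solution is $\{(k,k+2)\}$. Thus the annotation and the label of the intersection determine each other. □

Nesting also matters. In *chunking*, a solution may contain neither overlapping nor embedded phrases.

PROPOSITION 2. *The analogue of Theorem 1 for chunking would give a polynomial-time, distribution-free learner for intersections of two halfspaces. This holds even for three-word sentences with independent, identically distributed boundaries.*

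*Proof.* Use independent examples as boundaries. Let the start filter be the first halfspace, and let the end filter accept everything. Let $b(u,v)$ be the integer affine form defining the second halfspace, evaluated at $u$.

The optimal chunking starts one phrase at each positive example other than the last boundary. The penalties make each such phrase $(i,i+1)$. The annotation can therefore be generated from the labels alone. To classify a new point, place it at position $0$, append three fresh examples, and check whether the learned recognizer outputs $(0,1)$. □

## 5. Conclusions

We have shown that a start filter, an end filter and a ranker can be learned together, in polynomial time, from the nested structures they produce. The filters may make arbitrarily many one-sided errors, and the ranker needs to be correct only among the candidates they keep. No margin and no geometric condition on the features is required. Under Definition 2, this gives a guarantee of the kind requested by Carreras et al.

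The result has limits. It is a PAC guarantee for a new algorithm, and it does not establish a mistake bound for FR-Perceptron. The polynomial is large, and the learned candidate generator is more complex than two perceptrons. Scores depend only on the two boundaries of a phrase, and there is a single phrase type. Definition 2 also excludes strong dependence between boundaries, such as overlapping feature windows can create.

Two extensions seem the most useful: scores that inspect the interior of a phrase, and long sentences with many accepted boundaries, where clear quadruples may be rare. Learning two halfspaces from classification labels alone remains open. Our algorithm relies on the additional information supplied by competing phrases.
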